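# What Calibrated Classifiers Can Certify in a Fairness Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

Byun et al. (2024) bound the treatment rate among the needy by combining a treatment classifier with a risk classifier. They motivate the bounds with calibrated classifiers, but their guarantees assume consistent ones. We determine what calibration alone certifies. First, the sharp bounds are given by a minimum cut, and assuming bounded confounding does not narrow them. Second, for every sensitivity parameter $\gamma$, we reduce the worst-case error of the plug-in bounds exactly to a problem about two forecasts of a single event. This gives closed forms under arbitrary confounding, under no confounding, and (for the upper bound) for rare outcomes. It determines the error within a factor of $9/8$ in all other cases. Along the way we extend an inequality of Dubins and Pitman from one event to two, and find the least covariance of two calibrated forecasts at every prior. Third, we classify the calibrated learners whose plug-in bounds survive arbitrary misspecification. Under arbitrary confounding, the upper bound survives exactly when both classifiers are isotonic regressions for one common preorder. Both bounds survive only for a fixed stratification. Under bounded confounding, only the true regressions are safe.

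## 1 INTRODUCTION

An auditor of a scarce treatment wants to know how often it reaches those who would suffer without it. Treatment and the untreated outcome are never observed together on a treated patient. Byun et al. (2024) therefore learn risk from data collected before the treatment existed, learn the allocation from later data, and combine the two classifiers patient by patient into upper and lower bounds.

Their Section 4.3 explains the gain from covariates in terms of *calibrated* classifiers. Their theorems require the classifiers to converge to the true conditional probabilities. The difference matters because calibration can be checked on held-out data, while convergence to the truth cannot. Calibration may also be all that is known about a score supplied by another institution.

A small example shows what can go wrong. Half of the patients are frail, and their probabilities of treatment and of an adverse untreated outcome both equal $0.9$. For the other half, both equal $0.1$. There is no unmeasured confounding, so 82% of the needy are treated. Suppose the treatment classifier uses frailty, while the risk classifier ignores it and reports $0.5$. Both are perfectly calibrated. Plugging them into the bounds that allow *arbitrary* confounding gives $[0.40,0.60]$.

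We ask what calibration does guarantee, and answer in three parts.

1. **What can be certified?** Theorem 1 gives the sharp bounds implied by the joint distribution of two calibrated scores.
2. **How wrong can the plug-in bounds be?** Theorems 2 and 3 give the worst case, and Corollary 2 gives an optimal correction.
3. **Which learners need no correction?** Theorem 4 lists them all. Isotonic regression is the only one that adapts its strata to its target.

These results do not contradict the theorems of Byun et al. Under arbitrary confounding, their bias correction removes the problem, provided the auditor has labeled data from both periods. Under bounded confounding, which is the setting of their empirical findings, it does not (Proposition 1).

## 2 RELATED WORK

**Bounds under Misspecification.** Covariate-assisted bounds are studied by Levis et al. (2025) and, for fairness, by Kallus et al. (2022). Ji et al. (2023) show that plug-in bounds can fail under misspecification, and restore validity by evaluating dual variables on labeled data. Dorn et al. (2021) obtain valid sensitivity bounds when some nuisance models are correct. Bücker (2026) studies a probability-ratio model close to the one used here, and obtains validity under misspecification when the upper limit of one on probabilities binds. Van der Laan et al. (2024) use calibration for inference when at least one nuisance estimate is consistent. We assume that neither classifier is correct.

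**Coherent Forecasts.** Two calibrated forecasts of the *same* event are called coherent. Their joint laws are characterized by Dawid et al. (1995) and Arieli et al. (2021), and Theorem 1 is a two-event counterpart of those characterizations. For an event of probability $s$, Dubins and Pitman (1980) show that the smaller forecast has mean at least $s^2$; see also Burdzy and Pitman (2020). Arieli et al. (2021) show that the least covariance at $s=1/2$ is $-1/32$. Our treatment of $1/3\le s\le2/3$ adapts their argument and example. We know of no earlier solution for the remaining priors, or of a reduction from two events to one. Our dual certificates have the form used by Arieli et al. (2022).

**Order-Preserving Learners.** Crandall and Tartar (1980) prove that a mean-preserving map is an $L^1$ contraction exactly when it preserves order. Their argument is the first step of Theorem 4. Dykstra (1970) characterizes isotonic regression by a list of operator axioms. Our characterization assumes only calibration and validity of the audit.

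## 3 PRELIMINARIES

**Notation.** Fix one demographic group. Let $X$ denote covariates, $T\in\{0,1\}$ treatment in the post-availability period, and $Y=Y(0)\in\{0,1\}$ the untreated outcome. With positive risk, the covariate stability and stable baseline risk assumptions of Byun et al. imply that $X$ has the same law in both periods. All expectations refer to this common population. Write

$$\pi(X)=E[T\mid X],\qquad \mu(X)=E[Y\mid X],\qquad \bar\pi=ET,\qquad \bar\mu=EY>0 .$$

The *table* of the population is $q_{ty}=P(T=t,Y=y)$. The treatment rate among the needy is $\theta=q_{11}/\bar\mu$.

**The Bounds.** The sensitivity model requires $P(T=1\mid Y=1,X)$ and $P(T=1\mid Y=0,X)$ to be within a factor $\gamma\in[1,\infty]$ of each other wherever both are defined. Let

$$h(z)=\frac{\gamma z}{1+(\gamma-1)z},\qquad F_\gamma(x,z)=\min\{z,\;x\,h(z)\},\qquad F_\infty(x,z)=\min\{x,z\}.$$

The upper bound of Byun et al., in the weighted form of their appendix, is $EF_\gamma(\pi,\mu)/\bar\mu$. The function $F_\gamma$ is continuous, is nondecreasing in $\gamma$, and satisfies

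$$xz=F_1(x,z)\le F_\gamma(x,z)\le\min\{x,z\}. \tag{1}$$

For scores $p=p(X)$ and $m=m(X)$ in $[0,1]$, the *plug-in bounds* are

$$\tilde\psi^u=\frac{EF_\gamma(p,m)}{\bar\mu},\qquad \tilde\psi^l=\frac{\bar\pi-EF_\gamma(p,1-m)}{\bar\mu}.$$

Statements about lower bounds follow from those about upper bounds by replacing $(Y,m)$ with $(1-Y,1-m)$.

**Definition 1 (Calibration).** The scores are *calibrated* if $E[T\mid p]=p$ and $E[Y\mid m]=m$. They are *jointly calibrated* if $E[T\mid p,m]=p$ and $E[Y\mid p,m]=m$.

For example, the scores are calibrated whenever each is the true regression on its own subset of the covariates.

Every joint law of $(p,m,T,Y)$ can arise without unmeasured confounding, since $X$ may determine all four variables. For every $\gamma$, worst cases therefore range over all calibrated joint laws. Appendix A.1 shows that they do not depend on this degeneracy.

## 4 ANALYSIS OF CALIBRATED AUDITS

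### 4.1 Partial Identification from Calibrated Scores

Choose a set $S$ of treatment scores and a set $R$ of risk scores. Each treated needy patient is a treated patient with $p\in S$, or a needy patient with $m\in R$, or has neither score in its set. Calibration counts the first two classes, and the law of the scores counts the third. This suggests

$$C(p,m)=\inf_{S,R}\Big\{E[p\,1\{p\in S\}]+E[m\,1\{m\in R\}]+P(p\notin S,\ m\notin R)\Big\}.$$

**Theorem 1 (Bounds from calibration alone).** *For calibrated scores,*

$$\frac{\bar\pi-C(p,1-m)}{\bar\mu}\le\theta\le\frac{C(p,m)}{\bar\mu}.$$

*Suppose the scores take finitely many values. Then every point of this interval is attained by a population with the same law of $(p,m)$, calibrated scores, and no unmeasured confounding.*

*If also $0<p,m<1$ and $p\ne m$ almost surely, then $C(p,m)=E\min\{p,m\}$ exactly when the event $\{p<m\}$ is determined by $p$ alone and also by $m$ alone.*

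The proof is in Appendix A.2. The interval is sharp for every $\gamma$, so calibration alone extracts nothing from a bound on confounding. In the language of Aumann (1976), the plug-in upper bound is guaranteed only when the two classifiers have common knowledge of which score is larger. Each fixed pair $(S,R)$ gives a valid bound that can be estimated from unlabeled covariates.

### 4.2 Worst-Case Error of the Plug-in Bounds

We now fix the table and ask how far calibrated classifiers can move the plug-in bounds. In the special case $T=Y$, both classifiers forecast one event. Define

$$v_\gamma(s)=\inf\big\{EF_\gamma(p,m):\ A\sim\text{Bernoulli}(s),\ E[A\mid p]=p,\ E[A\mid m]=m\big\}.$$

With two different events there seem to be more ways to mislead. For instance, pooling treated needy patients with untreated needy patients lowers their treatment score without raising their risk score. Our main reduction shows that such pooling never helps: in the worst case, both classifiers are exactly right on every patient with $T\neq Y$.

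**Theorem 2 (Reduction to one event).** *Fix $\gamma\in[1,\infty]$ and a table with $q_{11}>0$. Let $s=q_{11}/(q_{11}+q_{00})$. Over all calibrated scores,*

$$\inf EF_\gamma(p,m)=(q_{11}+q_{00})\,v_\gamma(s).$$

**Theorem 3 (Exact values).** *For $0<s<1$:*

*(a) $v_\infty(s)=s^2$.*

*(b) With $r=\min\{s,\,1-s,\,1/3\}$,*
$$v_1(s)=s-s(1-s)\frac{1+3r}{(1+r)^2}.$$

*(c) If $1\le\gamma<\infty$ and $s\le1/(17\gamma)$, then*
$$v_\gamma(s)=\frac{4\gamma s^3}{(1+\gamma s)^2}.$$

The proofs are in Appendices A.3 and A.4. Part (a) is the Dubins–Pitman inequality. Part (b) says that the least covariance of two coherent forecasts is $-s^2(1-s)^2/(1+s)^2$ for $s\le1/3$ and $-s(1-s)/8$ for $1/3\le s\le2/3$, and is symmetric about $s=1/2$. Since $v_1\le v_\gamma\le v_\infty$, these two parts control every $\gamma$.

**Corollary 1 (Worst-case error).** *For every $\gamma$ and every table with positive cells, the suprema over calibrated scores are*

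$$\sup(\theta-\tilde\psi^u)=\frac{k}{\bar\mu}\cdot\frac{q_{11}q_{00}}{q_{11}+q_{00}},\qquad \sup(\tilde\psi^l-\theta)=\frac{k'}{\bar\mu}\cdot\frac{q_{10}q_{01}}{q_{10}+q_{01}},$$

*with $k,k'\in[1,9/8]$. For $\gamma=\infty$, $k=k'=1$.*

Inverting this relation repairs a reported bound using only the base rates.

**Corollary 2 (Optimal correction).** *For calibrated scores and $\gamma=\infty$,*

$$\tilde\psi^l-\sqrt{(1-\tilde\psi^l)\Big(\frac{\bar\pi}{\bar\mu}-\tilde\psi^l\Big)}\ \le\ \theta\ \le\ \tilde\psi^u+\sqrt{\tilde\psi^u\Big(\tilde\psi^u+\frac{1-\bar\pi-\bar\mu}{\bar\mu}\Big)}.$$

*Once intersected with the covariate-free Fréchet bounds, each side is the best possible bound given $\bar\pi$, $\bar\mu$ and the corresponding plug-in value.*

When $\bar\pi+\bar\mu=1$, the correction doubles the upper bound. It is much larger when treatment and need are both rare.

### 4.3 Joint Calibration and Bias Correction

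The bias-corrected estimator of Byun et al. adds multiples of the residuals $T-p$ and $Y-m$. With a common covariate law, the multipliers are functions of $(p,m)$. At $\gamma=\infty$, the numerator of the corrected upper bound has mean $E[T1\{p<m\}+Y1\{p\ge m\}]$. This is at least $q_{11}$ for any scores, an instance of the weak duality used by Ji et al. (2023).

For finite $\gamma$ there is no such protection. Under joint calibration the correction has mean zero, so the next result applies to both the plug-in and the bias-corrected bound.

**Proposition 1 (Joint calibration).** *Fix $\gamma<\infty$ and a table with $q_{11}>0$. Over all jointly calibrated scores,*

$$\sup(\theta-\tilde\psi^u)=\frac1{\bar\mu}\cdot\frac{q_{11}q_{00}}{\gamma q_{11}+q_{00}}.$$

This proposition and the two corollaries are proved in Appendix A.5.

### 4.4 Learners That Need No Correction

An auditor may know how the classifiers were trained, and that knowledge could rule out the worst cases. Let $X$ take values in a finite set $\mathcal X$, each with positive probability. A *learner* is any map $L:[0,1]^{\mathcal X}\to[0,1]^{\mathcal X}$. It sends a true regression function to the classifier that would be fitted from unlimited data. It is *calibrated* if $E[f\mid Lf]=Lf$ for all $f$. We do not assume that $L$ is linear or continuous, or that it minimizes a loss.

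**Definition 2 (Safety).** A pair of learners $(L_1,L_2)$ is *safe for the upper bound* if

$$EF_\gamma(L_1f,L_2g)\ge EF_\gamma(f,g)\qquad\text{for all }f,g\in[0,1]^{\mathcal X}.$$

It is *safe for the lower bound* if $EF_\gamma(L_1f,1-L_2g)\ge EF_\gamma(f,1-g)$ for all $f,g$.

*Isotonic regression* for a preorder on $\mathcal X$ is the least-squares projection, under the law of $X$, onto the functions that are nondecreasing in that preorder.

**Theorem 4 (Classification of safe learners).** *Let $L_1,L_2$ be calibrated.*

*(a) For $\gamma=\infty$, the pair is safe for the upper bound if and only if $L_1=L_2$ is isotonic regression for some preorder.*

*(b) For $\gamma=\infty$, it is safe for both bounds if and only if $L_1=L_2$ averages over the cells of a fixed partition.*

*(c) For $\gamma<\infty$, it is safe for the upper bound if and only if $L_1$ and $L_2$ are the identity.*

The proof is in Appendix A.6. In (a), neither $\pi$ nor $\mu$ needs to be monotone, and the two fits may have different level sets. One may, for example, order patients coordinatewise by age and comorbidities. By symmetry, the lower bound is safe exactly when the two isotonic regressions use opposite preorders.

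## 5 RESULTS

We illustrate the theorems with two population-level calculations.

### 5.1 Informative Bounds from Calibration

Let both scores take values in $\{0.1,0.9\}$. Give each discordant pair probability $0.45$ and each concordant pair probability $0.05$. With $\gamma=\infty$, the intervals for $\theta$ are as follows.

| Method | Interval | Guaranteed by calibration |
|---|---|---|
| No covariates | $[0,\ 1]$ | yes |
| Corollary 2 | $[0,\ 0.56]$ | yes |
| Theorem 1 | $[0,\ 0.30]$ | yes, and sharp |
| Plug-in | $[0.08,\ 0.28]$ | no |

Calibration supports almost all of the plug-in's improvement at the upper end, and none at the lower end.

### 5.2 Spurious Inequity for Rare Outcomes

Take the rates that Byun et al. report for White patients, $\bar\pi=0.127445$ and $\bar\mu=0.012054$. Suppose treatment is independent of need, so $\theta\approx0.127$.

| Scores | $\gamma$ | Lowest $\tilde\psi^u$ | Highest $\tilde\psi^l$ |
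|---|---|---|---|
| Calibrated | $\infty$ | $0.00023$ | $0.933$ |
| Calibrated | $1$ | $0.0000016$ | $0.982$ |
| Jointly calibrated | $1.11$ | $0.00025$ | $0.859$ |

Two groups with identical tables can thus receive plug-in intervals 93 percentage points apart, from classifiers that are calibrated within each group. These are worst cases. They are not evidence that the classifiers in the Paxlovid study are misspecified.

## 6 DISCUSSION

Calibrated classifiers can support an informative audit, through Theorem 1 or Corollary 2. Plugging them into the original bounds is safe under all misspecification only for the learners of Theorem 4. Any gain from bounded confounding requires information about the classifiers beyond calibration.

Three questions remain open. We have no closed form for $v_\gamma(s)$ when $1<\gamma<\infty$ and $s>1/(17\gamma)$, where Corollary 1 leaves a factor of at most $9/8$. Proposition 1 gives only a lower bound on the worst-case error of the bias-corrected estimator when the scores are calibrated separately. Finally, Theorem 4 concerns population limits on a finite covariate space and does not address sampling error.

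## A Proofs

### A.1 Finite-Valued Scores and Positivity

Given calibrated scores, divide $[0,1]$ into bins of length at most $\epsilon$ and replace each score by its mean within its bin. The new scores are calibrated and within $\epsilon$ of the old ones. Since $F_\gamma$ is uniformly continuous, the infima in Theorem 2 and in the definition of $v_\gamma$ may be restricted to finite-valued scores.

The worst cases can also be approached with $0<\pi(X),\mu(X)<1$. A table with positive cells is a mixture of the four product tables with margins in $\{\eta,1-\eta\}$, for small $\eta$. Including the mixture label in $X$ gives positivity and no unmeasured confounding. It therefore suffices to make each conditional table positive.

- In Theorem 1, with scores in $(0,1)$, mix in with weight $\epsilon$ the law under which $T$ and $Y$ are independent Bernoulli$(p)$ and Bernoulli$(m)$ given the scores.
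- In Theorem 2 and Proposition 1, with a positive table, replace the score pair with probability $\epsilon$ by an independent uniform draw from the product of the two finite ranges. Record the resulting pair in $X$ and recalibrate, separately or jointly.

In both cases the objective converges as $\epsilon\to0$.

### A.2 Proof of Theorem 1

For all $S,R$,

$$TY\le T1\{p\in S\}+Y1\{m\in R\}+1\{p\notin S,\ m\notin R\}.$$

Taking expectations and using calibration gives $q_{11}\le C(p,m)$.

Let the scores be finite-valued with joint mass function $\nu$. Form a network with an edge of capacity $xP(p=x)$ from the source to each value $x$ of $p$, an edge of capacity $\nu(x,z)$ from $x$ to each value $z$ of $m$, and an edge of capacity $zP(m=z)$ from $z$ to the sink. Its minimum cut is $C(p,m)$. By the max-flow min-cut theorem, some flow $\phi(x,z)\le\nu(x,z)$ has this value.

Row $x$ of $\phi$ sums to at most $xP(p=x)$, and row $x$ of $\nu$ sums to at least that amount. So there is an array $a$ with $\phi\le a\le\nu$ and row sums $xP(p=x)$. Likewise there is an array $b$ with $\phi\le b\le\nu$ and column sums $zP(m=z)$. With $U$ uniform and independent of the scores, set

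$$T=1\{U\le (a/\nu)(p,m)\},\qquad Y=1\{U\le (b/\nu)(p,m)\}.$$

The scores are calibrated, and $q_{11}=\sum\min\{a,b\}\ge C(p,m)$. The lower endpoint follows by symmetry, and intermediate values by mixing.

For the last claim, the integrand in the definition of $C$ is at least $\min\{p,m\}$. When $0<p,m<1$ and $p\ne m$, equality holds exactly when $1\{p\in S\}=1\{p<m\}$ and $1\{m\in R\}=1\{m<p\}$. ∎

### A.3 Proof of Theorem 2

Write $F=F_\gamma$. By (1), $F(x,0)=F(0,z)=0$, $F(x,1)=x$ and $F(1,z)=z$.

Let $\Gamma\subseteq[0,1]$ contain $0$ and $1$. A *certificate* on $\Gamma$ consists of measurable functions $\alpha,\beta:\Gamma\to\mathbb R$ and numbers $c\ge0$ and $\lambda$ such that, for all $x,z\in\Gamma$,

$$F(x,z)+(1-x)\alpha(x)+(1-z)\beta(z)\ge c, \tag{2}$$

$$F(x,z)-x\alpha(x)-z\beta(z)\ge-\lambda. \tag{3}$$

These inequalities concern only the cells $T=Y=1$ and $T=Y=0$. The next lemma shows that they also control the other two.

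**Lemma 1.** *Given a certificate on $\Gamma$, all calibrated scores with values in $\Gamma$ satisfy $EF(p,m)\ge cq_{11}-\lambda q_{00}$.*

*Proof.* We first show that $\alpha$ and $\beta$ can be clipped to $[0,c]$.

*Step 1.* Replace both by their positive parts. This preserves (2). Taking $z=0$, $x=0$, or both in the original (3) gives $x\alpha(x)\le\lambda$, $z\beta(z)\le\lambda$ and $\lambda\ge0$. Since $F\ge0$, inequality (3) still holds wherever either function was changed.

*Step 2.* Replace $\alpha$ by $\min\{\alpha,c\}$. This preserves (3). Taking $x=1$ in (2) gives $z+(1-z)\beta(z)\ge c$. Since $F\ge xz$ and $\beta\ge0$,

$$F(x,z)+(1-x)c+(1-z)\beta(z)\ \ge\ x\{z+(1-z)\beta(z)\}+(1-x)c\ \ge\ c.$$

So (2) is preserved. Then replace $\beta$ by $\min\{\beta,c\}$, using the same argument with the roles exchanged.

*Step 3.* Let $W=F(p,m)+\alpha(p)(T-p)+\beta(m)(Y-m)$. Calibration gives $EW=EF(p,m)$. We have $W\ge c$ when $T=Y=1$, and $W\ge-\lambda$ when $T=Y=0$. When $(T,Y)=(1,0)$, $W$ is the left side of (2) minus $\beta(m)$, so $W\ge c-\beta(m)\ge0$. The case $(0,1)$ is symmetric. Taking expectations proves the lemma. ∎

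*Lower bound.* By Appendix A.1, we may assume that the scores lie in a finite set $\Gamma$ containing $0$ and $1$. Consider the linear program that minimizes $\sum_{x,z} F(x,z)(w_1+w_0)(x,z)$ over nonnegative arrays $w_1,w_0$ on $\Gamma^2$ with totals $s$ and $1-s$, subject to

$$\sum_z\{(1-x)w_1-xw_0\}=0\ \text{ for each }x,\qquad \sum_x\{(1-z)w_1-zw_0\}=0\ \text{ for each }z.$$

Perfect forecasts are feasible. Every feasible point is a pair of coherent forecasts, so the value is at least $v_\gamma(s)$.

The dual constraints are (2) and (3). Strong duality gives a dual solution with $cs-\lambda(1-s)\ge v_\gamma(s)\ge0$. Inequality (3) at $(0,0)$ gives $\lambda\ge0$, and hence $c\ge0$. Lemma 1 now yields

$$EF(p,m)\ge(q_{11}+q_{00})\{cs-\lambda(1-s)\}\ge(q_{11}+q_{00})\,v_\gamma(s).$$

*Upper bound.* On $\{T\ne Y\}$ set $(p,m)=(T,Y)$, so that $F(p,m)=0$. Conditionally on $\{T=Y\}$, use a nearly optimal pair for $v_\gamma(s)$. The scores are calibrated on each part, and therefore overall. ∎

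### A.4 Proof of Theorem 3

By Lemma 1 with $T=Y$, any certificate on $[0,1]$ shows that $v_\gamma(s)\ge cs-\lambda(1-s)$.

**Part (a).** Take $\alpha(x)=\beta(x)=\min\{1,s^2/x\}$, $c=2s-s^2$ and $\lambda=s^2$. By symmetry assume $x\le z$, so that $F=x$. Then

$$x+(1-x)\alpha(x)\ge\min\{1,\ x+s^2/x-s^2\}\ge c,$$

which gives (2). Also $x\alpha(x)\le x$ and $z\beta(z)\le\lambda$, which gives (3). The resulting bound is $s^2$. It is attained by $p=A$ and $m=s$.

**A three-point example.** For finite $\gamma$ and $s\le1/\gamma$, set

$$t=\frac{2s}{1+\gamma s},\qquad \lambda=\gamma t^3,\qquad c=3\gamma t^2-(1+\gamma)\lambda. \tag{4}$$

Then $cs-\lambda(1-s)=\gamma t^2s=4\gamma s^3/(1+\gamma s)^2$.

Let $z^*=1/(1+1/t-\gamma)$, so that $h(z^*)=\gamma t$. Give $(A,p,m)$ the values

$$(1,t,z^*),\qquad(0,t,0),\qquad(0,0,z^*)$$

with probabilities $s$, $s(1/t-1)$ and $s(1/t-\gamma)$. These are nonnegative and sum to one. Both scores are calibrated, and $EF_\gamma(p,m)\le\gamma t^2s$. So any certificate with the constants (4) determines $v_\gamma(s)$.

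**Part (c).** Here $t\le1/(9\gamma)$, so $0<c\le3\gamma t^2\le\sqrt\lambda\le1$.

Start with $\alpha(x)=\beta(x)=\lambda/x$ on $(0,1]$. Put $w=h(z)$, so that $(1-z)/z=\gamma(1/w-1)$. The AM–GM inequality gives

$$xw+\lambda(1/x-1)+\gamma\lambda(1/w-1)\ge3(\gamma\lambda^2)^{1/3}-(1+\gamma)\lambda=c,$$

$$z+\lambda(1/z-1)\ge2\sqrt\lambda-\lambda\ge c.$$

These cover the two branches of $F_\gamma$, so (2) holds on $(0,1]^2$.

The argument for (2) in Step 2 of Lemma 1 does not use the point $0$. Hence (2) also holds for $\alpha(x)=\beta(x)=\min\{c,\lambda/x\}$, and it extends to $[0,1]^2$ by continuity.

For these clipped functions, $\{\lambda-x\alpha(x)\}\{\lambda-z\beta(z)\}\ge0$. Therefore

$$x\alpha(x)+z\beta(z)\le\lambda+\frac{c^2}{\lambda}xz\le\lambda+F_\gamma(x,z),$$

which is (3).

**Part (b), $s\le1/3$.** Use (4) with $\gamma=1$. Then $t\le1/2$. Put $\delta=1-2t\in[0,1)$, so that $\lambda=t^3$ and $c=t^2(2+\delta)$. Parametrize $x\in[0,1]$ by $a\in[-1,1]$, and define $\alpha$, through

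$$x=\frac{t(1-a)}{1+\delta a},\qquad \alpha(x)=t^2(1+a)(1+\delta a).$$

Parametrize $z$ by $b$ in the same way, and let $\beta=\alpha$. Then

$$x\alpha(x)=t^3(1-a^2),\qquad(1-x)\alpha(x)=\tfrac12t^2(1+\delta)(1+a)^2.$$

Write $\sigma=a+b$, $\omega=ab$ and $N=(1+\delta a)(1+\delta b)>0$.

*Inequality (2).* Expanding, the left side minus $c$ equals

$$\frac{t^2(1+\delta)}{N}\Big\{\sigma^2\Big(\delta+\frac N2\Big)-\delta\,\omega\,B\Big\},\qquad B=(1-\delta)(1+\sigma)+\delta(1+\omega).$$

If $\omega\le0$, then $|\sigma|\le1$, so $B\ge0$. If $\omega>0$, then $B\le3$ and $\sigma^2\ge4\omega$. In both cases the expression is nonnegative.

*Inequality (3).* This is equivalent to

$$(1-\delta)N\,(1-a^2-b^2)\le2(1-a)(1-b).$$

Let $u=(\sigma-1)_+$. If $u>0$, then $(1-a)(1-b)\le1/4$. So in all cases

$$1-a^2-b^2=2(1-a)(1-b)-(\sigma-1)^2\le2(1-a)(1-b)\,e^{-2u^2}.$$

Moreover,

$$0<(1-\delta)N\le\exp\{-\delta-\delta^2/2+\delta\sigma\}\le e^{u^2/2}.$$

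Combining the last two displays proves (3). Hence $v_1(s)=4s^3/(1+s)^2$, which is the stated formula with $r=s$.

**Part (b), $1/3\le s\le2/3$.** Calibration gives $Ep^2=E[Ap]$ and $Em^2=E[Am]$. By Jensen's inequality,

$$2E[pm]=E(p+m-A/2)^2-\frac s4\ge\frac{9s^2-s}{4}.$$

For equality, let $x_1=3s/2$, $x_2=(3s-1)/2$ and $d=3s(1-s)/2$. Give $(A,p,m)$ the values

$$(0,x_1,0),\qquad(1,x_1,\tfrac12),\qquad(0,x_2,\tfrac12),\qquad(1,x_2,1)$$

with probabilities $1-s-d$, $d$, $d$ and $s-d$. Both scores are calibrated, and $p+m-A/2$ is constant. Thus $v_1(s)=s-\frac98s(1-s)$.

**Part (b), $s\ge2/3$.** Replacing $(A,p,m)$ by $(1-A,1-p,1-m)$ leaves $EA-E[pm]$ unchanged. So $s-v_1(s)$ is symmetric about $1/2$. ∎

### A.5 Proofs of Corollaries 1 and 2 and Proposition 1

**Corollary 1.** Theorem 2 gives the first formula with $k=\{s-v_\gamma(s)\}/\{s(1-s)\}$. Now use $v_1\le v_\gamma\le v_\infty$, Theorem 3, and $(1+3r)/(1+r)^2\le9/8$. The second formula follows by symmetry. ∎

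**Corollary 2.** Let $J=E\min\{p,m\}$ and

$$\bar J=E\min\{1-p,1-m\}=J+1-\bar\pi-\bar\mu.$$

Then $q_{00}=q_{11}+\bar J-J$. Theorems 2 and 3(a) give $J(q_{11}+q_{00})\ge q_{11}^2$, which rearranges to

$$(q_{11}-J)^2\le J\bar J.$$

Dividing $q_{11}\le J+\sqrt{J\bar J}$ by $\bar\mu$ gives the upper bound.

For sharpness, take the table with the given margins and $q_{11}=\min\{J+\sqrt{J\bar J},\,\bar\pi,\,\bar\mu\}$. If $q_{11}=0$, perfect scores suffice. Otherwise

$$\frac{q_{11}^2}{q_{11}+q_{00}}\le J\le q_{11}.$$

The left value is attained by the constructions in Appendices A.3 and A.4, and the right value by perfect scores. A mixture of the two attains $J$. The lower bound follows by symmetry. ∎

**Proposition 1.** Let $Q$ be the conditional table given $(p,m)$. Joint calibration says that its margins are $p$ and $m$. Define $G(a,d)=\gamma a^2/(\gamma a+d)$, with $G(0,0)=0$. When $Q_{11}>0$,

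$$p\,h(m)=\frac{\gamma(Q_{11}+Q_{10})\,m}{\gamma m+Q_{10}+Q_{00}}\ge\frac{\gamma(Q_{11}+Q_{10})\,Q_{11}}{\gamma Q_{11}+Q_{10}+Q_{00}}\ge G(Q_{11},Q_{00}).$$

Also $m\ge Q_{11}\ge G(Q_{11},Q_{00})$. So $F_\gamma(p,m)\ge G(Q_{11},Q_{00})$, and this is trivial when $Q_{11}=0$.

The function $G$ is convex, so Jensen's inequality gives $EF_\gamma(p,m)\ge G(q_{11},q_{00})$. Equality holds for $(p,m)=(s,s)$ on $\{T=Y\}$ and $(p,m)=(T,Y)$ elsewhere. Subtracting from $q_{11}$ and dividing by $\bar\mu$ gives the result. ∎

### A.6 Proof of Theorem 4

Norms and inner products are those of $L^2$ under the law of $X$. Calibration means that $Lf=\Pi f$, where $\Pi$ averages over the cells of some partition that may depend on $f$. There are finitely many such $\Pi$, and each is an orthogonal projection. In particular, $L$ preserves means, fixes constants, and satisfies $\langle Lf,f\rangle=\|Lf\|^2$.

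**Part (a), sufficiency.** Isotonic regression equals the average of its target on each of its level sets, and $f\le g$ implies $Lf\le Lg$ (Robertson et al., 1988, Chapter 1). Hence $\min\{Lf,Lg\}\ge L\min\{f,g\}$. Taking means proves safety.

**Part (a), necessity.**

*Step 1: the learners coincide and preserve order.* Since means are preserved, safety is equivalent to $E|L_1f-L_2g|\le E|f-g|$. Taking $f=g$ gives $L_1=L_2=:L$, and $L$ is then continuous. If $f\le g$, then $E\min\{Lf,Lg\}\ge Ef=E[Lf]$, so $Lf\le Lg$.

*Step 2: $L$ is a least-squares projection.* Fix $f,g$. Put $d=f-g$ and $f_\tau=g+\tau d$ for $\tau\in[0,1]$. Two distinct affine maps of the form $\tau\mapsto\Pi f_\tau$ agree at no more than one point. By continuity, $[0,1]$ therefore splits into finitely many intervals, on each of which $Lf_\tau=\Pi f_\tau$ for a single $\Pi$. On such an interval,

$$\frac{d}{d\tau}Lf_\tau=\Pi d,\qquad \frac{d}{d\tau}\tfrac12\|Lf_\tau\|^2=\langle Lf_\tau,d\rangle,\qquad \frac{d}{d\tau}\langle Lf_\tau,d\rangle=\|\Pi d\|^2\ge0.$$

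The first identity gives $\|Lf-Lg\|\le\|f-g\|$. The other two give

$$\tfrac12\|Lf\|^2\ge\tfrac12\|Lg\|^2+\langle Lg,f-g\rangle=\langle Lg,f\rangle-\tfrac12\|Lg\|^2.$$

Equivalently, $\|f-Lf\|\le\|f-Lg\|$. So $Lf$ is a nearest point to $f$ in the range $\mathcal C$ of $L$. In particular, $\mathcal C$ is the set of fixed points of $L$.

The set $\mathcal C$ is convex. Indeed, if $u$ lies on the segment between $f,g\in\mathcal C$, then $\|Lu-f\|\le\|u-f\|$ and $\|Lu-g\|\le\|u-g\|$, which force $Lu=u$.

*Step 3: $\mathcal C$ consists of the monotone functions for a preorder.* For $f,g\in\mathcal C$, Step 1 gives $L\max\{f,g\}\ge\max\{f,g\}$. The two sides have equal means, so they are equal. Thus $\mathcal C$ is closed under maxima, and likewise under minima.

Let $D$ be a nonempty proper upper level set of some $f\in\mathcal C$. Clipping $f$ between two consecutive values shows that $a+(b-a)1_D\in\mathcal C$ for some $a<b$. On the connected set $\{0\le a'<b'\le1\}$, the map

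$$(a',b')\mapsto\frac{L\big(a'+(b'-a')1_D\big)-a'}{b'-a'}$$

is continuous and takes values in the finite set $\{\Pi1_D\}$. It is therefore constant, and equal to $1_D$. Evaluating it at $(0,1)$ gives $1_D\in\mathcal C$.

The family $\mathcal L=\{D:1_D\in\mathcal C\}$ contains $\emptyset$ and $\mathcal X$ and is closed under unions and intersections. Write $\xi\preceq\xi'$ if every member of $\mathcal L$ that contains $\xi$ also contains $\xi'$. Members of $\mathcal L$ are upper sets for this preorder. Conversely, each upper set is the union of the smallest members containing its points, and so lies in $\mathcal L$.

Every $f\in\mathcal C$ is nondecreasing, because its upper level sets lie in $\mathcal L$. Every nondecreasing $f:\mathcal X\to[0,1]$ is a convex combination of indicators of upper sets, and so lies in $\mathcal C$. By Step 2, $L$ is isotonic regression for $\preceq$.

**Part (b).** Safety for the lower bound is equivalent to $E|Lf-(1-Lg)|\le E|f-(1-g)|$. Taking $g=1-f$ gives $L(1-f)=1-Lf$. So $\mathcal L$ is closed under complements and is generated by a partition, and $L$ averages over its cells. Conversely, such an $L$ is safe for both bounds by Jensen's inequality.

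**Part (c).** The identity is safe. Conversely, fix $D\subseteq\mathcal X$ and put $p=L_11_D$ and $m=L_21_D$. Safety gives

$$EF_\gamma(p,m)\ge P(X\in D)=Ep=Em.$$

By (1), $F_\gamma(p,m)=p=m$ everywhere. For finite $\gamma$ we have $F_\gamma(x,x)<x$ when $0<x<1$. Hence $p=m\in\{0,1\}$, and calibration forces $p=m=1_D$.

Now apply safety to the pair $(f,1_D)$. This gives $E[(L_1f)1_D]\ge E[f1_D]$ for every $D$, so $L_1f\ge f$. The means are equal, so $L_1f=f$. The pair $(1_D,g)$ gives $L_2g=g$ in the same way. ∎
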